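# The number of simulations for black-box yaw control of inhomogeneous wind farms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precomputed simulations dominate the cost of the covering approach to optimal yaw control. Bestehorn et al. (2024) use $q^m$ of them per wind scenario, where $q$ is the number of settings per turbine and $m$ is the largest number of controlled turbines that influence one output. Their count relies on identical turbines on a grid. We study how many whole-farm simulations are needed without these assumptions. In our model, a simulation returns the exact output of every turbine. This output is an arbitrary function of the settings of the turbines whose wake regions cover it, and the wake regions are translates of one convex set. We prove that $q^m$ simulations are necessary and $9q^m$ are sufficient, for every layout and any number of turbines. Exactly $q^m$ suffice if the wake regions are widening trapezoids that reach through the whole farm, or if the farm lies on a grid and contains a complete upstream section. For $q=2$ and every $m\ge2$, some layouts need more than $q^m$. Without convexity, no bound in terms of $q$ and $m$ exists.

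**Keywords.** Wind farm, yaw-based control, black-box optimization, query complexity, covering arrays.

## 1 Introduction

A yawed turbine gives up some of its own power to steer its wake away from the turbines behind it. Whether this pays off is usually decided by simulation. Simulating all yaw configurations of a large farm is impossible, but each turbine is noticeably influenced by only a few others, which form its *upstream section*.

Bestehorn et al. (2024) use this locality to compute globally optimal yaw angles. They simulate all configurations of one upstream section, reuse the resulting table throughout the farm, and combine its entries by integer programming. The reuse requires that all sections behave alike. It fails if the turbines differ in type or condition, if the terrain varies, or if the layout is irregular. Every turbine then has a table of its own.

One simulation of the whole farm, however, yields an entry of every table at once. The difficulty is that sections overlap, so their configurations cannot be chosen independently. We show that convex wake regions allow these choices to be coordinated with little or no loss.

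### 1.1 Related work

With $n_\Gamma$ yaw angles and $n_{\mathrm{WT},u}$ turbines per section, the number of simulations in (Bestehorn et al., 2024, Eq. 4) equals

$$n_{\mathrm{sim}}=(n_\Gamma+1)^{n_{\mathrm{WT},u}-1}.\tag{1}$$

This is $q^m$, since deactivation counts as one more setting and the downstream-most turbine is not controlled. The authors describe it as an upper bound. Their $\mathcal{NP}$-hardness theorem concerns running time and does not determine the number of simulations. Locality is also exploited by the row-wise method of Dar et al. (2017), the greedy method of Stanley et al. (2022), and the learning method of Verstraeten et al. (2021).

Our simulation plans are *variable strength covering arrays*, see Raaphorst et al. (2018). If each section meets at most $d$ others, then $\lceil q^m(m\ln q+\ln(d+1)+1)\rceil$ simulations suffice, see (Moura et al., 2019, Theorem 1.3). Random linear constructions improve such bounds for prime powers $q$ but retain a logarithmic factor, cf. Colbourn et al. (2018). The value $q^m$ is known for special families, such as the faces of planar triangulations, see Raaphorst et al. (2018). For cyclically consecutive sets, it follows from the erasure codes of Hollmann and Tolhuizen (2007), which are the closest precursor of our construction. To our knowledge, no bound $c\,q^m$ with an absolute constant $c$ was known for translates of a convex set.

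We borrow several ideas. Building arrays from independent vectors is classical, see Hedayat et al. (1999). Cutting the plane into small cells goes back to Pach (1986), and approximating a convex set by parallelograms to Chakerian and Stein (1967). Our exchange step is modeled on matrix factorizations along wiring diagrams, see Berenstein et al. (1996).

Finally, Ackerman et al. (2019) study convex translates, and more generally pseudo-disks, with a common point. Their outerplanarity result gives the case $m=2$ of our Theorem 3.1. For sets of equal size, their ABAB-free condition is the weak separation studied by Oh et al. (2015). This suggests another route to that theorem, through cluster algebras. Our proof is elementary and uses neither theory.

### 1.2 Contributions and limitations

Let $N$ be the least number of whole-farm simulations that guarantees an optimal yaw configuration. Under the assumptions of Sect. 1.2.1, we prove the following.

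1. Every farm satisfies $q^m\le N\le 9q^m$ (Proposition 2.3 and Theorem 3.3).
2. If the wake regions are widening trapezoids at least as long as the farm is deep, then $N=q^m$ for every layout (Corollary 3.2).
3. A grid farm of any depth that contains a complete section has $N=q^m$ (Theorem 3.4).
4. The factor $9$ cannot be lowered below $5/4$. For $q=2$, equality $N=q^m$ fails for some layout for every $m\ge2$. If convexity is dropped, no constant factor is possible (Sect. 4).

In cases 2 and 3, the count in Eq. (1) is therefore attainable even if no two turbines are alike, and it is then best possible. For example, with seven yaw angles, optional deactivation and $m=3$, exactly $512$ simulations are needed, whatever the number of turbines.

#### 1.2.1 Assumptions

We fix one wind scenario. Every controlled turbine has $q\ge2$ settings. A simulation reports the objective contribution of each turbine separately and without error.

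A setting has no direct or indirect effect outside the turbine's wake region. These regions are translates of one known convex set, such as the trapezoid of Bestehorn et al. (2024). This set is only an envelope, and the actual wakes inside it may differ from turbine to turbine.

#### 1.2.2 Cost measure

We count simulations of the whole farm. This is the natural measure for a flow solver that resolves the entire site. If the cost grows with the number of simulated turbines, one of our simulations costs more than that of a single section.

Our lower bounds concern turbines that may differ. With identical turbines, one whole-farm simulation reveals several entries of the same table, and fewer simulations may suffice. We do not address the time needed to optimize once the tables are known.

### 1.3 Paper outline

Section 2 defines the problem and proves the lower bound. The plans are constructed in Sect. 3, and Sect. 4 gives the counterexamples. We conclude in Sect. 5. The main geometric argument is in Appendix A.

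## 2 The simulation problem

We first fix the notation and a running example. We then reduce the problem to linear algebra.

### 2.1 Notation and basic formulation

A farm consists of a finite set $T$ of turbines at distinct positions $z_i\in\mathbb R^2$. The turbines in a nonempty subset $C\subseteq T$ are *controlled* and take settings in a set $\Gamma$ of size $q\ge2$. The others are *fixed*, e.g., because they run greedily.

The wake region of turbine $j$ is $z_j+W$, where $0\in W$. Unless stated otherwise, $W$ is a *convex body*, i.e., compact and convex with nonempty interior. We define the *section* of turbine $i$ and the largest section size by

$$S_i:=\{j\in C: z_i\in z_j+W\},\qquad m:=\max_{i\in T}|S_i|.$$

The elements of $\Gamma^{S_i}$ are the *patterns* of $S_i$. A *simulator* is an arbitrary family of functions $f_i:\Gamma^{S_i}\to\mathbb R$ for $i\in T$. A *run* selects a configuration $\gamma\in\Gamma^C$ and returns all values $f_i(\gamma|_{S_i})$. The goal is to find a configuration that maximizes their sum.

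**Definition 2.1.** The *simulation number* $N$ of a farm is the least $t$ such that some deterministic, possibly adaptive method finds an optimal configuration for every simulator within $t$ runs. A *plan* is a list of configurations. It is *exhaustive* if every pattern of every section occurs in it.

An exhaustive plan determines all $f_i$. If "inactive" is one of the settings, it thus also determines the optimum for every prescribed set of inactive controlled turbines.

**Example 2.2** (A farm with seven turbines)**.** With distances in rotor diameters, let

$$W=\{(x,y):0\le x\le30,\ |y|\le1+0.15x\}.\tag{2}$$

Turbines 1 to 4 are controlled, and turbines 5 to 7 are fixed.

| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $z_i$ | $(0,0)$ | $(20,0)$ | $(23,3)$ | $(23,-3)$ | $(40,3)$ | $(40,-3)$ | $(52,0)$ |
| $S_i$ | $\{1\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,4\}$ | $\{2,3\}$ | $\{2,4\}$ | $\{3,4\}$ |

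Here $m=2$. If turbine 1 is removed, the $q^2$ configurations with $\gamma_4=\gamma_2+\gamma_3$ modulo $q$ form an exhaustive plan. We return to the full farm in Sect. 4.1.

### 2.2 The lower bound

A standard adversary argument shows that adaptivity does not help.

**Proposition 2.3.** *For any set $W$, the number $N$ is the least size of an exhaustive plan. In particular, $N\ge q^m$. A randomized method that makes at most $t$ runs succeeds with probability at most $(t+1)/q^m$ on some simulator.*

*Proof.* An exhaustive plan determines the objective, so it suffices.

Conversely, apply a correct method to the zero simulator, and let $\gamma^*$ be its output. Suppose that its runs are not exhaustive. Then they miss a pattern $\pi$ of some nonempty section $S_i$. Fix $\eta>0$. Change $f_i(\pi)$ to $-\eta$ if $\gamma^*|_{S_i}=\pi$, and to $+\eta$ otherwise. The method receives the same answers and again returns $\gamma^*$, which is no longer optimal.

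For the last claim, put the value $+\eta$ on a uniformly random pattern $\pi$ of a largest section. Fix the random choices of the method. It behaves as on the zero simulator until it tries $\pi$. Hence it succeeds only if $\pi$ is among the at most $t+1$ patterns in its runs and output on the zero simulator. Averaging gives the claim. □

The proof works with any simulator of constant total output in place of the zero simulator, and $\eta$ may be arbitrarily small. The bound therefore already holds near any farm in which yaw losses and downstream gains cancel.

### 2.3 Linear plans

Given vectors $v_j$ for $j\in C$, we call a set $S\subseteq C$ *independent* if the family $(v_j)_{j\in S}$ is linearly independent.

**Lemma 2.4.** *Let $\mathcal S$ be a family of subsets of $C$. Suppose that for every prime $p$, there are vectors $v_j\in\mathbb F_p^k$ that make all sets in $\mathcal S$ independent. Then, for every $q$, some plan of $q^k$ runs contains all patterns of all sets in $\mathcal S$.*

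*Proof.* Write $q=p_1\cdots p_t$ with not necessarily distinct primes, and identify $\Gamma$ with $\prod_h\mathbb F_{p_h}$. Let $v_j^{(h)}$ be the vectors for $p_h$. For each $\xi\in\prod_h\mathbb F_{p_h}^k$, use the configuration

$$\gamma_j:=\big(v_j^{(1)}\cdot\xi_1,\dots,v_j^{(t)}\cdot\xi_t\big).$$

For $S\in\mathcal S$, each linear map $\xi_h\mapsto(v_j^{(h)}\cdot\xi_h)_{j\in S}$ is surjective. Thus every pattern of $S$ occurs. □

## 3 Simulation plans

We begin with turbines that fit into one wake region. We then cut an arbitrary farm into such pieces, and finally treat grid farms.

### 3.1 Wakes that reach through the farm

The following theorem is the core of the paper. Its proof is in Appendix A.

**Theorem 3.1.** *Let $W$ be a convex body and $\mathbb F$ any field. Suppose that the positions of the turbines in $T'\subseteq T$ lie in one translate of $W$. Then there are vectors $v_j\in\mathbb F^m$, $j\in C$, such that $S_i$ is independent for every $i\in T'$.*

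**Corollary 3.2.** *Let $W=\{(x,y):0\le x\le L,\ |y|\le h+sx\}$ with $h\ge0$ and $s,L>0$. If $L$ is at least the extent of the farm in $x$-direction, then $N=q^m$.*

*Proof.* Increasing $L$ changes no section. Since $s>0$, the whole farm lies in a translate of $W$ once $L$ is large. Apply Theorem 3.1 with $T'=T$, then Lemma 2.4 and Proposition 2.3. □

### 3.2 Arbitrary layouts of arbitrary depth

**Theorem 3.3.** *For every convex body $W$, every layout and every $q\ge2$, we have $q^m\le N\le9q^m$.*

*Proof.* Choose $e_1,e_2\in W-W$ that maximize $|\det(e_1,e_2)|$, and use them as a coordinate basis. By Cramer's rule, any two points of $W$ differ by at most $1$ in each coordinate. Moreover, $W$ contains segments $[p_1,p_1+e_1]$ and $[p_2,p_2+e_2]$. Taking midpoints shows that it contains the square $\frac12(p_1+p_2)+[0,\frac12]^2$.

Tile the plane by the cells $\frac12(n_1,n_2)+[0,\frac12)^2$ with $n_1,n_2\in\mathbb Z$. Sort the cells into nine classes according to $(n_1,n_2)$ modulo $3$. Each cell lies in a translate of $W$. Points in different cells of the same class differ by more than $1$ in some coordinate, so a wake region meets at most one cell of each class.

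Fix a class and a prime $p$. Apply Theorem 3.1 over $\mathbb F_p$ to the turbines in each cell of the class. Sections of turbines in different cells of this class are disjoint. We can therefore merge the vector assignments into one that makes all sections of the class independent. Lemma 2.4 gives $q^m$ runs for this class, and the nine plans together are exhaustive. □

### 3.3 Grid layouts of arbitrary depth

On a grid, neither the factor $9$ nor convexity is needed.

**Theorem 3.4.** *Let $W$ be arbitrary and let $U\subset\mathbb R^2$ have $k$ points. Suppose that the positions of each section lie in a translate of $U$. Then $N\le q^k$, with equality if $m=k$.*

*Proof.* Order the plane lexicographically; this order is invariant under translations. Write $U=\{u_1<\dots<u_k\}$ and fix a prime $p$. We choose vectors $v_j\in\mathbb F_p^k$ in increasing order of position.

The position $z_j$ lies in exactly $k$ translates of $U$, namely $z_j-u_t+U$ for $t=1,\dots,k$. In the $t$-th one, it is preceded by at most $t-1$ controlled turbines. Their vectors span at most $p^{t-1}$ elements. Since

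$$1+p+\dots+p^{k-1}<p^k,$$

we can choose $v_j$ outside all $k$ spans. In every translate of $U$, each vector then lies outside the span of its predecessors. Hence all sections are independent. Apply Lemma 2.4 and Proposition 2.3. □

If the turbines occupy points of a lattice $\Lambda$ and $W$ is bounded, the hypothesis holds with $U=\Lambda\cap(-W)$. We call a section *complete* if it has $|U|$ elements. One complete section then gives $N=q^m$.

## 4 Limits of the exact formula

We now show that $q^m$ runs are not always enough, and that Theorem 3.3 needs convexity.

### 4.1 A small deep farm

**Proposition 4.1.** *For $q=2$, the farm of Example 2.2 has $N=5=\frac54q^m$.*

*Proof.* All six pairs of controlled turbines are sections. Write the settings as $\pm1$. In an exhaustive plan with four runs, the four turbines give vectors in $\{\pm1\}^4$ that are orthogonal to each other and to $(1,1,1,1)$. This is impossible in $\mathbb R^4$. Five runs suffice: take the configuration with all entries $+1$ and the four configurations with exactly one entry $+1$. □

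### 4.2 Sections of any size

The obstruction is not confined to $m=2$. The next construction uses tight clusters of turbines, so, unlike Example 2.2, it does not have a realistic spacing. Its mechanism is a nonlinear version of the binary uniqueness statement in (Hollmann and Tolhuizen, 2007, Theorem 3.2).

**Proposition 4.2.** *Let $q=2$ and let $W$ be given by Eq. (2). For every $m\ge2$, there is a farm with largest section size $m$ and $N>2^m$.*

*Proof.* Let $\varepsilon:=1/(100m)$. Place controlled turbines, for $1\le k\le m-1$, at

$$c=(0,0),\quad d=(30+2\varepsilon,\,3+\tfrac\varepsilon2),\quad a_k=(28,\,4.3+k\varepsilon),\quad b_k=(28,\,1.7+(m-k)\varepsilon).$$

Write $A_t:=\{a_1,\dots,a_t\}$, $B_t:=\{b_1,\dots,b_t\}$ and $P_t:=A_t\cup B_{m-1-t}$.

Consider a point $(30+n\varepsilon,\,3+y\varepsilon)$ with $n\in\{0,1,2\}$ and $0\le y\le m$. It lies in the wake region

- of $a_k$ if and only if $k\le y+0.15n$;
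- of $b_k$ if and only if $k\le m-y+0.15n$;
- of $c$ if and only if $n=0$, and of $d$ if and only if $n=2$.

We place fixed turbines at the following positions, except the one already occupied by $d$.

| position | range | section |
|---|---|---|
| $(30,\ 3+(t+\frac12)\varepsilon)$ | $0\le t\le m-1$ | $P_t\cup\{c\}$ |
| $(30+\varepsilon,\ 3+t\varepsilon)$ | $1\le t\le m-1$ | $A_t\cup B_{m-t}$ |
| $(30+2\varepsilon,\ 3+(t+\frac12)\varepsilon)$ | $0\le t\le m-1$ | $P_t\cup\{d\}$ |

The sections of $a_k$ and $b_k$ are $A_{m-1}\cup\{c\}$ and $B_{m-1}\cup\{c\}$, and that of $c$ is $\{c\}$.

Next, add the mirror image in the $x$-axis of every turbine except $c$, and let $d'$ be the image of $d$. The two halves are more than $3$ apart laterally and do not influence each other. Finally, add a fixed turbine at $(59,0)$, whose section is $\{d,d'\}$. The largest section size is $m$.

Suppose that a plan with $2^m$ runs is exhaustive, and identify $\Gamma$ with $\mathbb F_2$. Each pattern of a section of size $m$ then occurs exactly once. Thus each pattern of $P_t$ occurs in exactly two runs, and these differ at both $c$ and $d$. So, on the runs of the plan, $g:=\gamma_c+\gamma_d$ is a function of the pattern on $P_t$, for every $t$.

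We show by induction that $g$ is a function of the pattern on $B_{m-1-t}$. For $t=0$, this set is $P_0$. For $t\ge1$, we know that $g$ is a function of the pattern on $B_{m-t}$, and also of that on $A_t\cup B_{m-1-t}$. All patterns of $A_t\cup B_{m-t}$ occur, so the first function does not depend on $b_{m-t}$. This completes the induction.

For $t=m-1$, we find that $\gamma_c+\gamma_d$ is constant. By symmetry, so is $\gamma_c+\gamma_{d'}$. Hence the section $\{d,d'\}$ shows at most two of its four patterns, a contradiction. □

### 4.3 Nonconvex wake regions

**Proposition 4.3.** *For $W=\{(x,y):0\le x\le1,\ |y|=x\}$ and every $n\ge2$, there is a farm with $m=2$ and $N\ge\log_qn$.*

*Proof.* Place controlled turbines at $(0,y_j)$ with $y_j=2^{-j}$ for $j=1,\dots,n$. For each pair $j<k$, place a fixed turbine at $\frac12(y_j-y_k,\,y_j+y_k)$. Its section is $\{j,k\}$. In an exhaustive plan, no two controlled turbines can have the same sequence of settings. Hence $q^N\ge n$. □

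## 5 Concluding remarks

In the black-box model with wake regions that are translates of a convex body, the largest section determines the number of whole-farm simulations up to a factor of nine. It determines this number exactly for trapezoids that reach through the farm and for grid farms with a complete section. In these two cases, the count of Bestehorn et al. (2024) extends to inhomogeneous farms. Reducing it for such farms requires more knowledge about the simulator than its locality.

Two questions remain open. The best constant in Theorem 3.3 lies between $5/4$ and $9$, and we do not know its value. We also do not know whether $N=q^m$ holds for all convex wake regions and all layouts when $q\ge3$ is a prime power.

## Appendix A: Independent vectors for convex wake regions

We prove Theorem 3.1 by sweeping the given translate of $W$ with a growing closed curve. Each wake region cuts an arc from this curve. As the curve grows, two such arcs may cease to be nested, but they never become nested. Whenever a nesting ends, one vector addition handles the new sets without harming the earlier ones. We first formalize this combinatorial process.

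**Definition A.1** (Arc systems)**.** An *arc system* labels each $j\in C$ as *empty*, *full* or *proper*. Each proper $j$ has a pair of reals $(\ell_j,r_j)$. The $\ell_j$ are distinct modulo $1$, and so are the $r_j$. The *length* $r_j-\ell_j$ may be any real number.

The *copies* of $j$ are the pairs $(\ell_j+n,r_j+n)$, indexed by $n\in\mathbb Z$. A copy $\beta$ is *nested* in a copy $\alpha$ if $\ell_\alpha<\ell_\beta$ and $r_\beta<r_\alpha$. We then also say that the turbine of $\beta$ is nested in that of $\alpha$. For arbitrary $a,b\in\mathbb R$, define the *window*

$$Q(a,b):=\{j:\ j\text{ is full, or } j \text{ has a copy }\alpha\text{ with }\ell_\alpha\le a\text{ and }r_\alpha\ge b\}.$$

Sorting the copies by $\ell$ and by $r$ gives the *left order* and the *right order*. The nestings and the family of windows depend only on the labels and these two orders. We identify systems in which these data agree.

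We allow three moves.

- *Swap.* Two copies, one nested in the other and adjacent in one of the orders, exchange their places in that order. So do all integer shifts of this pair.
- *Entry.* While all proper lengths lie in $[0,1)$, an empty turbine becomes proper with length less than $-1$.
- *Opening.* While all proper lengths lie in $[0,1)$, a full turbine becomes proper with length at least $2$.

**Lemma A.2.** *Consider a finite sequence of moves that starts without proper turbines. There are vectors $v_j\in\mathbb F^m$ such that, in every system of the sequence, every window with at most $m$ elements is independent.*

*Proof.* We first establish the following property.

$(*)$ *If $k$ is nested in $j$, then every current or earlier window that contains $k$ also contains $j$.*

This is clear for the windows of any system in which $k$ is nested in $j$. Swaps create no nestings, so $k$ has been nested in $j$ ever since both were proper. If $k$ became proper after $j$, it did so by an entry, because an opening would have made it longer than $j$. Then no window before that move contains $k$. If $j$ became proper after $k$, it did so by an opening, and all windows before that move contain $j$. This proves $(*)$.

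The sets of full turbines along the sequence form a decreasing chain. Assign independent vectors to its largest member with at most $m$ elements, if there is one, and arbitrary vectors to all other turbines. We never change the vector of a turbine while it is full. The only window of the first system is its set of full turbines, so the claim holds initially.

We now follow the moves and adjust the vectors. A window is *old* if it occurred before the current move.

*Entry of $k$.* Windows without $k$ are old. If $k\in Q(a,b)$, then $a-b>1$, so $Q(a,b)$ contains all other proper turbines. The only new window is therefore $X\cup\{k\}$, where $X$ is the old window consisting of all previously full or proper turbines. If $|X|<m$, choose $v_k$ outside the span of the vectors of $X$. No old window contains $k$, so none is affected.

*Opening of $k$.* Windows containing $k$ are old. If $b-a<1$, then $k\in Q(a,b)$, since $k$ has length at least $2$. If $b-a\ge1$, then $Q(a,b)$ contains no other proper turbine. The only possible new window is thus the set of turbines that are still full. It is covered by the initial assignment.

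*Swap.* By the symmetry $(\ell,r)\mapsto(-r,-\ell)$, we may assume that the left order changes. Let the swapped copies be $\alpha$ of turbine $j$ and $\beta$ of turbine $k$, with $\beta$ nested in $\alpha$. Let $E$ be the set of copies that precede both in the left order. Up to shifts, the only new initial segment of this order is $E\cup\{\beta\}$.

For $b\in\mathbb R$, let $X_b$ consist of the full turbines and the turbines with a copy in $E$ whose right end is at least $b$. The sets $X_b$ are old windows and form a chain. The new segment yields the window $X_b$ if $b>r_\beta$, and $X_b\cup\{k\}$ if $b\le r_\beta$. In the second case, $b<r_\alpha$, so $X_b\cup\{j\}$ and $X_b\cup\{j,k\}$ are old windows. Consequently, every new window of size at most $m$ has the form

$$X_b\cup\{k\}\quad\text{with}\quad b\le r_\beta,\quad j,k\notin X_b,\quad |X_b|<m.$$

If there is no such $X_b$, nothing needs to be done. Otherwise, let $X$ be the largest one. The old window $X\cup\{j\}$ is independent, so $v_j$ is not in the span of the vectors of $X$. Hence at least one of $v_k$ and $v_k+v_j$ lies outside this span. We take it as the new $v_k$.

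All new windows of size at most $m$ are subsets of $X\cup\{k\}$ and are now independent. By $(*)$, each old window containing $k$ also contains $j$. Adding $v_j$ to $v_k$ therefore preserves the independence of old windows. □

**Lemma A.3.** *Let $\mathcal A$ and $\mathcal B$ be arc systems with the same labels. Suppose that every pair of copies ordered differently in $\mathcal A$ and $\mathcal B$ is nested in $\mathcal A$ and differs in only one of the two orders. Then finitely many swaps transform $\mathcal A$ into $\mathcal B$.*

*Proof.* Up to shifts, only finitely many pairs are ordered differently. If one of the orders differs, then some pair that is adjacent in this order of $\mathcal A$ is reversed in $\mathcal B$. This pair is nested, so we may swap it. The swap corrects this pair and its shifts and changes no other pair. The claim follows by induction. □

We now set up the sweep. We use one standard fact: *the boundaries of two distinct positive homothets (including translates) of a strictly convex body in the plane meet in at most two points*, see, e.g., Martini et al. (2001).

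For $j\in C$, let $R_j$ be the wake region of $j$. Let $Z$ be the set of positions of $T'$, and put $S(z):=\{j:z\in R_j\}$. We must make all sets $S(z)$ with $z\in Z$ independent.

Replace $W$ by a strictly convex body that contains it in its interior and is sufficiently close to it. This changes no set $S(z)$ with $z\in Z$. Afterwards, no point of $Z$ lies on a boundary $\partial R_j$, and $Z$ lies in the interior of a translate of $W$. From now on, $W$ denotes this translate, and we place the origin in its interior. The $R_j$ are distinct translates of $W$.

Only finitely many points lie on two boundaries $\partial R_j$ and $\partial R_k$. We move the points of $Z$ slightly, keeping the regions and the sets $S(z)$ fixed. We can thereby ensure that each lies on a curve $\partial(\tau W)$, with $0<\tau<1$, that contains none of these intersection points. We call the resulting values of $\tau$, together with $0$, the *stopping times*.

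Fix a homeomorphism $w:\mathbb R/\mathbb Z\to\partial W$. For $0\le\tau<1$, define

$$I_j(\tau):=\{\theta\in\mathbb R/\mathbb Z:\ \tau w(\theta)\in R_j\}.$$

**Lemma A.4.** *Let $0\le\sigma\le\tau<1$.*

*(a) If $I_j(\tau)$ is empty or the whole circle, then $I_j(\sigma)=I_j(\tau)$. Otherwise, $I_j(\tau)$ is a closed arc, possibly a point. Its ends correspond to points of $\partial R_j$ and depend continuously on $\tau$.*

*(b) If $I_k(\tau)\subseteq I_j(\tau)$, then $I_k(\sigma)\subseteq I_j(\sigma)$.*

*Proof.* The case $\tau=0$ is trivial, so let $\tau>0$.

(a) If $\partial(\tau W)\subseteq R_j$, then $\sigma W\subseteq R_j$ by convexity. The region $R_j$ is connected and too large to lie in $\tau W$. So if it misses $\partial(\tau W)$, it misses all of $\tau W$. This proves the first statement.

At most two points of $\partial(\tau W)$ lie on $\partial R_j$. Each remaining component of the curve lies in the interior or in the exterior of $R_j$. It only remains to exclude that $I_j(\tau)$ consists of two isolated points. In that case, strict convexity puts the midpoint of the two corresponding points in the interiors of both bodies. The interior of $R_j$ misses the curve, so it would lie in $\tau W$, which is impossible.

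Every $\theta$ other than the ends of the arc corresponds to an interior or exterior point of $R_j$. This persists under small changes of $\tau$, uniformly on compact sets of such $\theta$. Hence the ends are continuous.

(b) Let $j\ne k$, and write $R_k=R_j+e$. A line parallel to $e$ that meets $R_k$ meets it in a segment. Let $y$ be the end of this segment in direction $e$. The line meets $R_k\setminus R_j$ in an interval that contains $y$. The points $y$ form an arc of $\partial R_k$. Hence $R_k\setminus R_j$ is connected.

This set also has the same width as $W$ perpendicular to $e$, so it does not fit into $\tau W$. By assumption, it misses $\partial(\tau W)$. It therefore misses $\tau W\supseteq\sigma W$. □

*Proof of Theorem 3.1.* At time $\tau$, label $j$ as empty, full or proper according to whether $I_j(\tau)$ is empty, the whole circle or an arc. By Lemma A.4(a), a label can only change to proper, and it then stays proper. Lift the ends of each arc to continuous real functions with $\ell_j(\tau)\le r_j(\tau)<\ell_j(\tau)+1$.

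At each stopping time, these data form an arc system $\mathcal A(\tau)$. The system $\mathcal A(0)$ has no proper turbines. For $z=\tau w(\theta)\in Z$, the set $S(z)$ is the window $Q(\theta,\theta)$ of $\mathcal A(\tau)$, and it has at most $m$ elements. By Lemma A.2, it suffices to transform $\mathcal A(\sigma)$ into $\mathcal A(\tau)$ by moves, for consecutive stopping times $\sigma<\tau$. We do so in three steps.

*Step 1: turbines that are proper at time $\sigma$.* Let $\alpha$ and $\beta$ be copies of two such turbines, viewed as closed intervals. Suppose that $\beta\subseteq\alpha$ at some time $\rho\in[\sigma,\tau]$. By Lemma A.4(b), $\beta$ lies in some shift of $\alpha$ at every time in $[\sigma,\rho]$. The shifts of $\alpha$ are disjoint and move continuously, so it is always the same shift. Thus $\beta$ is nested in $\alpha$ at time $\sigma$.

Now suppose that two copies are ordered differently at times $\sigma$ and $\tau$. Their left ends or their right ends coincide at some time in between, and at that time one contains the other. Hence they are nested at time $\sigma$. They cannot differ in both orders. Otherwise, the opposite nesting would hold at time $\tau$, and therefore also at time $\sigma$. By Lemma A.3, swaps bring all these turbines to their pairs at time $\tau$.

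*Step 2: turbines that change from full to proper.* We treat them in order of nondecreasing length at time $\tau$. Let $k$ be the next one; all ends below refer to time $\tau$. At this time, $k$ is not nested in any turbine treated before. For the turbines of Step 1, this follows from Lemma A.4(b). For the others, it follows from the ordering by length.

Open $k$ with the pair $(\ell_k-2,r_k)$. Passing from this pair to $(\ell_k,r_k)$ changes only the left order. It reverses a copy $\alpha$ of $k$ and a copy $\beta$ of another turbine exactly if $\ell_\alpha-2<\ell_\beta<\ell_\alpha$. Since $\alpha$ is not nested in $\beta$ at time $\tau$, we have $r_\beta<r_\alpha$. So $\beta$ is nested in $\alpha$ directly after the opening, and Lemma A.3 applies.

*Step 3: turbines that change from empty to proper.* We treat them in order of nonincreasing length at time $\tau$. Let $k$ be the next one. No turbine treated before is nested in $k$ at time $\tau$. For the turbines of Steps 1 and 2, this follows from Lemma A.4(b), since $I_k(\sigma)$ is empty. For the others, it follows from the ordering by length.

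Let $k$ enter with the pair $(\ell_k+2,r_k)$. Passing to $(\ell_k,r_k)$ reverses a copy $\alpha$ of $k$ and a copy $\beta$ of another turbine exactly if $\ell_\alpha<\ell_\beta<\ell_\alpha+2$, and only in the left order. Since $\beta$ is not nested in $\alpha$ at time $\tau$, we have $r_\alpha<r_\beta$. So $\alpha$ is nested in $\beta$ directly after the entry, and Lemma A.3 applies again.

Before each opening or entry, all proper turbines carry their pairs at time $\tau$, whose lengths lie in $[0,1)$. All moves are therefore admissible, and they end at $\mathcal A(\tau)$. □
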